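\documentclass[letterpaper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}

\title{Optimal Singular Value Threshold Computation\\ from Matrix-Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal operator of a convex increasing function of the nuclear norm is a soft thresholding whose threshold depends on the whole spectrum. We determine how many matrix-vector products are needed to find this threshold. One procedure, stochastic Lanczos quadrature, matches every adaptive randomized algorithm up to a factor $\mathrm{poly}(\log n/\epsilon)$, simultaneously for all such thresholds (under a growth condition) and for all unitarily invariant norms. Up to logarithms, relative accuracy $\epsilon\ge 1/n$ for the nuclear norm of an $n\times n$ matrix takes exactly $\sqrt{n/\epsilon}$ products, and so does the threshold in the worst case. The lower bounds come from a random block of size about $q$ that hides all but a few moments of the small singular values from any $q$ products.
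\end{abstract}

\section{Problem, Notation and Background}

Accelerated proximal gradient \citep{beck} and ADMM \citep{boyd} handle a non-smooth convex regularizer through its proximal map, which often dominates the cost of an iteration. If the regularizer is a convex increasing function $f$ of the nuclear norm, this map sends $Y\in\mathbf{R}^{n\times n}$ to
\[
X^*=\arg\min_X\Big\{\tau f(\|X\|_*)+\frac12\|X-Y\|_F^2\Big\}.
\]
Linear, quadratic and exponential $f$ come from matrix completion \citep{cai}, dropout \citep{cavazza} and tensor recovery \citep{zhang}. \citet{zhouma} gave a single solution for all of them. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $Y$ and let $S_j=\sum_{i\le j}\sigma_i$ be its Ky Fan norms. Let $\mathcal D_t(Y)$ be the matrix obtained by replacing each $\sigma_i$ with $(\sigma_i-t)_+$, and put
\[
\varphi_Y(t)=\sum_i(\sigma_i-t)_+=\max_{0\le j\le n}(S_j-jt).
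\]
We use their result in the following form, which follows from $Y-\mathcal D_t(Y)\in t\,\partial\|\mathcal D_t(Y)\|_*$.

\begin{lem}[\citealp{zhouma}]
Let $f$ be convex, increasing and differentiable on $[0,\infty)$, and let $g=f'$. Then $X^*=\mathcal D_{t_*}(Y)$, where $t_*$ is the unique solution of $t=\tau g(\varphi_Y(t))$.
\end{lem}

Their binary search finds $t_*$ from the numbers $S_j$, so it starts from a singular value decomposition (SVD). In large problems $Y$ is usually handled only through products $Yv$ and $Y^Tv$. This leads to our main question: how many products are needed to compute $t_*$, and is one procedure optimal for every $f$?

Algorithms may be randomized and adaptive. They work in exact arithmetic, and only products are counted. For a function $F\ge0$ of $n\times n$ matrices, $Q(F,\epsilon)$ is the least number of products that suffices, for every $Y$, to output a number in $[F(Y),(1+\epsilon)F(Y)]$ with probability $2/3$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$. The letters $c,C$ denote positive absolute constants that may change from line to line.

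Upper bounds are known in special cases. For fixed $\epsilon$, deflation followed by polynomial trace estimation gives the Schatten $p$-norm with $\tilde O(n^{1/(1+p)})$ products \citep{musco18}. \citet{bhatt} refine this for spectral densities and the nuclear norm, and show that stochastic Lanczos quadrature \citep{bai,ubaru} deflates implicitly. \citet{musco18} observed that the approach stalls at $\sqrt n$ products for the nuclear norm. Their faster algorithms, and those of \citet{ds}, read the entries of $Y$.

Lower bounds mostly use two techniques. \citet{braverman} show that the unexplored part of a Wishart matrix is again Wishart, which makes its smallest eigenvalue hard to find. \citet{chewi} simulate $q$ adaptive products by a block Krylov space, and \citet{dem} obtain lower bounds for spectral sums from polynomial inapproximability; see also \citet{musco26}. That Krylov space has dimension about $q^2$, so a hard instance needs many large singular values, and these swamp a relative-error problem. The bounds of \citet{yang} for Schatten norms concern non-adaptive linear sketches. To our knowledge, it was open whether $\sqrt n$ products are necessary even for the nuclear norm.

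We show that Lanczos quadrature is optimal, up to a factor $\mathrm{poly}(\log n/\epsilon)$, for every unitarily invariant norm (Theorem~\ref{universal}). We then prove the sharp rate $\tilde\Theta(\sqrt{j/\epsilon})$ for $S_j$ and the optimality of the Schatten exponent $1/(1+p)$ when $p$ is not even (Theorem~\ref{rates}). The answer for $t_*$ follows (Theorem~\ref{threshold}). The new ingredient is an exact likelihood formula for one small singular value placed beside a Gaussian block. It is so accurate that the same block can be reused to hide polynomially many singular values, one at a time. Moment matching is borrowed from functional estimation \citep{cailow}, and Theorem~\ref{universal} is an analogue of the canonical tester of \citet{valiant}.

\section{Main Results}

Let $G$ be a $(k-1)\times(k-1)$ standard Gaussian matrix, let $O_1,O_2$ be independent Haar orthogonal matrices, and let $\PP_\sigma$ be the law of the $k\times k$ matrix $Z=O_1(G\oplus\sigma)O_2^T$.

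\begin{lem}\label{analytic}
There are constants $c_1,C_1$ with the following property. Let $d\ge2$, $q\geq1$, $k\ge C_1d^2q$ and $w_0=c_1/\sqrt k$. For every algorithm that makes $q$ products and then accepts or rejects, there is an even function $\phi$, analytic and bounded by $C$ on $\{|z|<2w_0\}$, such that
\[
|\PP_\sigma(\mathrm{accept})-\phi(\sigma)|\le Cqe^{-d}\qquad(0<\sigma\le w_0).
\]
\end{lem}

\begin{proof}
By averaging, we may take the algorithm to be deterministic. We may assume that $qe^{-d}$ is below a small constant, since otherwise $\phi=0$ works.

\emph{Elimination.} We reveal a little more than the algorithm asks for, and call the revealed data the transcript. After $i$ steps there will be known orthonormal bases in which
\begin{equation}\label{block}
Z=\begin{pmatrix}H&HE_2\\E_1H&A\end{pmatrix},\qquad E_1HE_2=0.
\end{equation}
Here $H,E_1,E_2$ are known, $H$ is invertible of size $i$, and $A$ has size $m=k-i\ge0.9k$. Thus $A$ is both a block of $Z$ and the Schur complement of $H$.

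The next product is determined by $Ae$ or $A^Te$ for a known unit vector $e$. We describe the first case, the second being its transpose. Write $Ae=he'$ with $h>0$ and $|e'|=1$, and reveal $h$, $e'$ and $A^Te'$. (If $h=0$ we stop; this is an irregular step in the sense below.) In bases starting with $e'$ and $e$,
\[
A=\begin{pmatrix}h&r^T\\0&A'\end{pmatrix}.
\]
The Schur complement of $h$ is $A'$. Hence \eqref{block} persists, and $|\det H|$ is multiplied by $h$.

Put $J=H^{-1}\oplus0$, $U=\binom{-E_2}{I}$ and $V=\binom{-E_1^T}{I}$. The block inverse formula $Z^{-1}=J+UA^{-1}V^T$ gives the updates
\begin{equation}\label{update}
J'=J+h^{-1}(Ue)(Ve')^T,\qquad U'=U|_{e^\perp}-h^{-1}(Ue)r^T,\qquad V'=V|_{(e')^\perp}.
\end{equation}
Let $\Gamma_i=\max\{\|J\|_F,\|U\|_F,\|V\|_F\}$ after $i$ steps.

\emph{A reference law.} If $Z$ is a standard Gaussian matrix, then $A$ is standard Gaussian given the transcript. In each step $h\sim\chi_m$, the vector $e'$ is uniform and $r\sim N(0,I_{m-1})$, independently. Let $\QQ$ be the law of the transcript when $\chi_m$ is replaced with $\chi_{m-2}$. Its density with respect to the law in the Gaussian case is a constant times $(\det H)^{-2}$. We claim that
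\begin{equation}\label{gamma}
\QQ(\Gamma_i>12\sqrt k)\le 3^{-d}\qquad(i\le q).
\end{equation}
We use the inequality $\|X+\xi\|_{L^d}^2\le\|X\|_{L^d}^2+(d-1)\|\xi\|_{L^d}^2$, valid for Euclidean random vectors with $\E[\xi\mid X]=0$ \citep{ricard}.

By \eqref{update}, a step either decreases $\|U\|_F^2$ or multiplies it by $1+\xi$, where
\[
\xi=\vartheta(|r|^2/h^2-1)+\zeta/h.
\]
Given the past, $\vartheta\in[0,1]$ is fixed, and $\zeta$ is a centered Gaussian of variance at most $1$, independent of $h$. Thus $0\le\E\xi\le3/(m-4)$ and $\|\xi\|_{L^d}\le C\sqrt{d/k}$. It follows that $\|1+\xi\|_{L^d}^2\le1+Cd^2/k$, conditionally on the past. Initially $\|U\|_F^2=k$, so for large $C_1$ the $L^d$ norm of $\|U\|_F^2$ stays below $2k$. The same holds for $V$.

The increments of $J$ have conditional mean zero because $e'$ is uniform. Their conditional $L^d$ norms are at most $C\sqrt d\,\|U\|_F\|V\|_F/k$. Hence the $L^d$ norm of $\|J\|_F$ is at most $Cd\sqrt q\le\sqrt k$. So $\|\Gamma_i\|_{L^d}\le4\sqrt k$, which proves \eqref{gamma}.

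Call a step regular if $h\ge\sqrt k/4$ and $|r|\le3\sqrt k$. Let $\cA_i$ be the event that the first $i$ steps are regular and that $\Gamma_l\le12\sqrt k$ for all $l<i$. Then $\QQ(\cA_i)\ge1/2$. By \eqref{update}, $\Gamma_i\le C\sqrt k$ on $\cA_i$. We choose $c_1$ so small that
\begin{equation}\label{small}
|\sigma|^2\|H^{-1}\|_F^2\le1/4\quad\text{on $\cA_i$, for all $|\sigma|<2w_0$.}
\end{equation}

\emph{The likelihood.} Fix $0<\sigma\le w_0$ and let $\Delta(Z)=\det(Z^TZ-\sigma^2I)$. We write $\delta(\Delta)\,dZ$ for surface measure on the smooth part of $\{\Delta=0\}$ divided by $|\nabla\Delta|$. The Jacobian of the real SVD is $\prod_{a<b}|\sigma_a^2-\sigma_b^2|$, and $\delta(\Delta)$ cancels its factors involving $\sigma$. Therefore
\begin{equation}\label{leray}
\int\psi(Z)\,\sigma\,\delta(\Delta(Z))\,dZ=a_k\,\E_{u,v}\int_{u^\perp\otimes v^\perp}\psi(\sigma uv^T+T)\,dT,
\end{equation}
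where $u,v$ are uniform unit vectors and $a_k$ depends only on the dimension. In particular, $\PP_\sigma$ is the standard Gaussian law times $\sigma e^{\sigma^2/2}\delta(\Delta)$, up to a constant independent of $\sigma$.

On $\cA_i$ define
\begin{gather*}
N_1=I+E_1\big(I-\sigma^2(HH^T)^{-1}\big)^{-1}E_1^T,\qquad
N_2=I+E_2^T\big(I-\sigma^2(H^TH)^{-1}\big)^{-1}E_2,\\
K=\sigma^2E_1H(H^TH-\sigma^2I)^{-1}E_2 .
\end{gather*}
Eliminate the $2i$ rows and columns belonging to $H$ from $\left(\begin{smallmatrix}-\sigma I&Z\\Z^T&-\sigma I\end{smallmatrix}\right)$. Since $E_1HE_2=0$, the Schur complement is $\left(\begin{smallmatrix}-\sigma N_1&A-K\\(A-K)^T&-\sigma N_2\end{smallmatrix}\right)$. Consequently
\begin{equation}\label{factor}
\Delta(Z)=\det(H^TH-\sigma^2I)\det N_1\det N_2\cdot\Delta(\tilde A),\qquad \tilde A=N_1^{-1/2}(A-K)N_2^{-1/2}.
\end{equation}
Moreover, $\sigma$ has the same multiplicity as a singular value of $Z$ and of $\tilde A$. Hence $\nabla_A\Delta\ne0$ whenever this multiplicity is one, which holds $\PP_\sigma$-almost surely. Given the past, a step is a fixed smooth change of variables $A\mapsto(h,e',r,A')$. We may therefore apply the coarea formula one step at a time. It shows that, on $\cA_i$, the density of the transcript relative to the Gaussian case is obtained by integrating $\sigma e^{\sigma^2/2}\delta(\Delta)$ over a Gaussian $A$.

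To do this integral, substitute $\tilde A$ for $A$, and use \eqref{factor} and then \eqref{leray} in dimension $m$. Parametrize $u,v$ by unit vectors $x,y$ as follows:
\[
\alpha=x^TN_1x,\quad\beta=y^TN_2y,\quad u=N_1^{1/2}x/\sqrt\alpha,\quad v=N_2^{1/2}y/\sqrt\beta.
\]
Then $A=B+T'$, where
\[
B=K+\sigma N_1xy^TN_2/\sqrt{\alpha\beta},\qquad T'=N_1^{1/2}TN_2^{1/2}\in x^\perp\otimes y^\perp .
\]
With $\kappa=\det N_1\det N_2$, the Jacobians are
\[
dA=\kappa^{m/2}d\tilde A,\qquad du\,dv=\kappa^{1/2}(\alpha\beta)^{-m/2}dx\,dy,\qquad dT=(\alpha\beta/\kappa)^{(m-1)/2}dT'.
\]
Together with the factor $\kappa^{-1}$ from \eqref{factor}, they multiply to $(\alpha\beta)^{-1/2}$. The Gaussian integral over $T'$ leaves the weight
\[
\omega(x,y)=(\alpha\beta)^{-1/2}\exp\Big(-\tfrac12\big[y^TB^TBy+x^TBB^Tx-(x^TBy)^2\big]\Big),
\]
in which the bracket is the squared distance from $B$ to $x^\perp\otimes y^\perp$. We conclude that on $\cA_i$ the transcript satisfies
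\begin{equation}\label{like}
\frac{d\PP_\sigma}{d\QQ}=b_{k,i}\,\Lambda_i(\sigma),\qquad
\Lambda_i(\sigma)=\frac{e^{\sigma^2/2}\;\E_{x,y}\,\omega(x,y)}{\det\big(I-\sigma^2(H^TH)^{-1}\big)},
\end{equation}
where $x,y$ are uniform and $b_{k,i}$ depends only on $k$ and $i$. The same computation gives the law of $A$ given the transcript. The pair $(x,y)$ has density proportional to $\omega$, and given $(x,y)$, the matrix $A$ is a fixed matrix plus a standard Gaussian element of $x^\perp\otimes y^\perp$.

\emph{Analyticity.} Now let $\sigma$ be complex with $|\sigma|<2w_0$, and put $a=|Vx|^2\ge1$ and $b=|Uy|^2\ge1$. On $\cA_i$, \eqref{small} gives $|\alpha-a|\le a/3$ and $|\beta-b|\le b/3$. So $\Lambda_i$ is analytic, with principal square roots. It is even, as the substitution $x\mapsto-x$ shows.

Since $\Gamma_i\le C\sqrt k$, we have $|N_1x|\le C\sqrt{ka}$ and $|Ky|\le C|\sigma|^2k\sqrt b$. Hence $|By|\le Cc_1\sqrt b$, and likewise $|B^Tx|\le Cc_1\sqrt a$. The bracket in $\omega$ thus has modulus at most $Cc_1^2(a+b)$. Now $a$ and $b$ are positive quadratic forms in uniform unit vectors, with means at most $C$. For small $c_1$ this gives $\E|\omega|\le C$. For real $\sigma$ we also have $0<\omega\le1$, and $\E\omega\ge c$ by Jensen's inequality. By \eqref{small}, the determinant in \eqref{like} has modulus between $1/2$ and $2$. Therefore $|\Lambda_i|\le C$ on the disc, and $\Lambda_i\ge c$ for real $\sigma$. Integrating \eqref{like} over $\cA_i$ now shows that $b_{k,i}\le C$.

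\emph{The exceptional event.} By \eqref{gamma} and \eqref{like}, $\PP_\sigma(\cA_i,\ \Gamma_i>12\sqrt k)\le C3^{-d}$. It remains to consider irregular steps under $\PP_\sigma$. Each of the following assertions fails with probability at most $Ce^{-ck}$. First, $|r|\le\|Z\|_2\le3\sqrt k$. Second, given a transcript in $\cA_i$, we have $\langle y,e\rangle^2\le1/2$, because $(x,y)$ has bounded density. In that case the projection of $Ae$ on $x^\perp$ is a shifted Gaussian with covariance at least $I/2$. So, third, $h\ge\sqrt k/4$ by Anderson's inequality.

Summing over the steps gives $\PP_\sigma(\cA_q)\ge1-Cqe^{-d}$. The lemma follows with $\phi(\sigma)=b_{k,q}\,\E_\QQ[\Lambda_q(\sigma);\,\cA_q,\ \mathrm{accept}]$.
\end{proof}

Let $W=G/w_0$. Then $\|W\|_2\le C_2k$ with probability at least $1-e^{-k/2}$, where $C_2=3/c_1$.

\begin{lem}\label{hybrid}
Let $d,k,q$ be as in Lemma~\ref{analytic}. Let $\nu_0,\nu_1$ be probability measures on $(0,1]$ such that $|\int\phi\,d(\nu_0-\nu_1)|\le\eta$ for every even $\phi$ that is analytic and bounded by $1$ on $\{|z|<2\}$. Fix a square matrix $B$. For $i\in\{0,1\}$, let $Y_i$ be
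\[
B\oplus W\oplus\mathrm{diag}(x_1,\dots,x_N),\qquad x_1,\dots,x_N\ \text{i.i.d.\ from }\nu_i,
\]
multiplied on both sides by independent Haar matrices. Then the probabilities that an algorithm with $q$ products accepts $Y_0$ and $Y_1$ differ by at most $CN(\eta+qe^{-d})$.
\end{lem}

\begin{proof}
Change the law of the $x_l$ from $\nu_0$ to $\nu_1$ one at a time. Suppose that we have product access to a Haar rotation of $W\oplus x_l$. We can sample the other diagonal entries and the outer Haar matrices ourselves, and so simulate each product with the whole matrix by one product with that block. By Lemma~\ref{analytic}, each change moves the acceptance probability by at most $C(\eta+qe^{-d})$.
\end{proof}

\begin{rem}
With $d=C\log n$, the block $W$ has only $\tilde O(q)$ singular values, each of size $\tilde O(q)$, even if $N$ is as large as $n$. We will apply Lemma~\ref{hybrid} to measures with an atom at $0$. Such an atom is first moved to an arbitrarily small positive number, which is harmless by continuity.
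\end{rem}

We next turn to algorithms. Let $\xi$ be the average of $d+1$ independent uniform variables on $[0,1]$. Its distribution function $\Psi$ satisfies $|\Psi^{(i)}|\le(2d+2)^i$ for $i\le d$. Call an even function $\psi$ \emph{smooth at scale $u$} if $|\psi^{(i)}|\le C(Cd/u)^i$ for $0\le i\le d$. A product of two such functions is again one, with larger constants. By Jackson's theorem,
\begin{equation}\label{jackson}
\begin{gathered}
\text{for $y\ge u$, such a $\psi$ is within $Ce^{-d}$ on $[-y,y]$}\\
\text{of an even polynomial of degree $O(dy/u)$.}
\end{gathered}
\end{equation}
The next lemma combines deflation, as in \citet{musco18} and \citet{meyer}, with multilevel trace estimation \citep{hallman}.

\begin{lem}\label{upper}
For $1\le q\le n$, one can use $\tilde O(q)$ products to compute numbers $\hat S_j$ such that, with probability at least $1-1/n$,
\[
|\hat S_j-S_j|\le\frac{S_j+j\sigma_q}{q}\le\Big(\frac2q+\frac j{q^2}\Big)S_j\qquad(1\le j\le n).
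\]
\end{lem}

\begin{proof}
The second inequality holds because $\sigma_q\le S_j/\min(j,q)$. It suffices to prove the first up to powers of $\log n$, since we can enlarge $q$ or read the whole matrix. Let $M=Y^TY$ and $d=C\log n$. An error is negligible if its relative size is $n^{-C}$, where $C$ can be made as large as we wish. Put
\[
b=\min(q,2^{\lceil\log_2j\rceil}),\qquad\gamma=b/q.
\]
We run the following procedure once for each of the $O(\log n)$ values of $b$.

We first deflate. Let $\Omega$ be an $n\times b$ Gaussian matrix and let $\Pi$ project on the range of $M^i\Omega$, where $i=\lceil C\gamma^{-1}\log n\rceil$. Computing $\Pi M\Pi$ takes $\tilde O(q)$ products. If $\sigma_b=0$, it equals $M$ and we are done. Otherwise write $M=M_1\oplus M_2$ and $\Omega=\binom{\Omega_1}{\Omega_2}$ in an eigenbasis, with the top $b$ coordinates first. The range of $\Pi$ is the graph of $M_2^i\Omega_2\Omega_1^{-1}M_1^{-i}$, and $\|\Omega_2\Omega_1^{-1}\|_2\le n^{O(1)}$ with probability $1-n^{-3}$. So, up to a negligible angle, this range contains the eigenvectors with eigenvalue at least $(1+\gamma)\sigma_b^2$ and is orthogonal to those with eigenvalue at most $\sigma_b^2/(1+\gamma)$.

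By the second property, the $b$-th eigenvalue $\theta$ of $\Pi M\Pi$ lies in $[\sigma_b^2/(1+2\gamma),\sigma_b^2]$. Set $s=(1+2\gamma)\sqrt\theta$. By the first property, $(\Pi M\Pi-s^2I)_+$ equals $(M-s^2I)_+$ up to a negligible error. Indeed, they are equal if the containment is exact, and a negligible rotation of $M$ makes it exact. Thus we know the numbers $(\sigma_l-s)_+$. We can also multiply by $M-(M-s^2I)_+$, whose eigenvalues are $x_l^2$ with $x_l=\min(\sigma_l,s)$. If $s^2\le n^{-6}\|\Pi M\Pi\|_2$, the $x_l$ can be ignored. Otherwise all errors so far are also negligible relative to $s$.

It remains to estimate $\sum_{l\le j}x_l$. Let $t_0=\sqrt\theta$ if $b<q$, and $t_0=0$ if $b=q$. Then $t_0\le x_j\le s$, so
\begin{equation}\label{T}
T:=\sum_{l\le j}(x_l-t_0)=\min_{t_0\le t\le s}\Big\{j(t-t_0)+\sum_l(x_l-t)_+\Big\},\qquad T\le2\gamma S_j.
\end{equation}
For $t$ in a grid of mesh $s/q$ in $[t_0,s]$ and $0\le a\le a_*=\lceil\log_2q\rceil$, let
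\[
h_a(x)=\E\,(|x|-t-2^{-a}s\,\xi)_+,\qquad\Phi(t)=\sum_lh_{a_*}(x_l).
\]
Using $\Phi(t)$ for the last sum in \eqref{T}, and minimizing over the grid, changes $T$ by $O(js/q)$.

We have $h_0=0$ on $[0,s]$ and $0\le h_{a+1}-h_a\le\min(2^{-a}s,h_{a_*})$. Therefore
\[
\sum_l\big(h_{a+1}(x_l)-h_a(x_l)\big)^2\le2^{-a}s\,\Phi(t).
\]
By \eqref{jackson}, $h_{a+1}-h_a$ is an even polynomial of degree $\tilde O(2^a)$ on $[-2s,2s]$, up to a negligible error. Estimate its sum over the $x_l$, which is a trace, by averaging over $\lceil q2^{-a}\rceil$ Gaussian vectors. This takes $\tilde O(q)$ products, and the same products serve every $t$. By Bernstein's inequality, with high probability, the total error in $\Phi(t)$ is
\[
\tilde O\big(\sqrt{s\Phi(t)/q}\big)\le\frac{\Phi(t)}{2b}+\tilde O(bs/q)
\]
at every grid point. As $b\le2j$, the error in $T$ is $O(T/b)+\tilde O(js/q)$. Finally $T/b\le2S_j/q$, and $js\le3j\sigma_b\le3(S_j+j\sigma_q)$.
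\end{proof}

To state the main result, we attach a list of $n$ singular values to any finite measure $\mu$ on $[0,\infty)$ with bounded support. It is the list whose partial sums are
\[
S_j(\mu)=\int_0^\infty\min\{j,\mu(x,\infty)\}\,dx.
\]
For $\mu=\sum_i\delta_{\sigma_i}$ this returns $\sigma_1,\dots,\sigma_n$. We write $F(\mu)$ for the value of $F$ on this list. Algorithm~\ref{slq} is the standard stochastic Lanczos quadrature.

\begin{algorithm}[tb]
\caption{Singular Values by Lanczos Quadrature}\label{slq}
\begin{algorithmic}
\STATE {\bfseries Input:} product access to $Y$, an integer $q\ge1$, and $0<\epsilon\le1/10$
\STATE {\bfseries Output:} a measure $\hat\mu$, and the list attached to it
\STATE Set $m=\lceil C\epsilon^{-2}\log n\rceil$ and $D=\lceil Cq\epsilon^{-2}\log^3n\rceil$
\FOR{$a=1,\dots,m$}
\STATE Draw $z_a\sim N(0,I)$ and run Lanczos on $Y^TY$ from $z_a$ for $D$ steps, or until it terminates
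\STATE From the Ritz pairs $(\theta_l,y_l)$, form $\hat\mu_a=\sum_l\langle z_a,y_l\rangle^2\delta_{\sqrt{\theta_l}}$
\ENDFOR
\STATE Return $\hat\mu=\frac1m\sum_a\hat\mu_a$
\end{algorithmic}
\end{algorithm}

\begin{defn}
A function $F\ge0$ of the singular values is \emph{stable} if, for every $\lambda\ge1$, the inequalities $S_j(Y)\le\lambda S_j(Y')$ for all $j$ imply $F(Y)\le\lambda F(Y')$.
\end{defn}

Every unitarily invariant norm is stable, by Ky Fan's dominance theorem. We can now state the main result.

\begin{thm}\label{universal}
Algorithm~\ref{slq} uses $O(q\epsilon^{-4}\log^4n)$ products. With probability at least $1-1/n$, the following holds simultaneously for every stable $F$ and every $\beta>0$ with $Q(F,\beta)\le q$: the numbers $F(\hat\mu)$ and $F(Y)$ agree within a factor $(1+\beta)(1+C\epsilon)$.
\end{thm}

\begin{proof}
Let $v_i$ be the right singular vectors of $Y$. Put $\mu_a=\sum_i\langle z_a,v_i\rangle^2\delta_{\sigma_i}$ and $\mu=\frac1m\sum_a\mu_a$. With probability $1-1/n$, all $n$ weights of $\mu$ lie in $[1-\epsilon,1+\epsilon]$. We fix such an outcome. The definition of $S_j(\cdot)$ shows that, for $\lambda\ge1$,
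\begin{equation}\label{count}
\nu(\lambda x,\infty)\le\lambda\nu'(x,\infty)\ \text{ for all }x>0\quad\Longrightarrow\quad F(\nu)\le\lambda^2F(\nu').
\end{equation}
In particular, $F(\mu)$ and $F(Y)$ agree within a factor $1+O(\epsilon)$.

Set $d=\lceil C\log n\rceil$, $k=\lceil C_1d^2q\rceil$, $\ell=\lceil k/\epsilon^2\rceil$ and $s=\sigma_\ell$. The constant in $D$ is chosen so that $D\ge Cd\ell$. If $D\ge n$ or $s=0$, then $\hat\mu=\mu$ and we are done. Otherwise put $w=s/(C_2k)$.

We first show that $\mu$ and $\hat\mu$ agree on smooth functions. Let $y\ge s$, and let $\psi$ be smooth at scale $c\epsilon y/k$ and constant on $[2y,\infty)$. We claim that
\begin{equation}\label{transfer}
\Big|\int\psi\,d(\mu-\hat\mu)\Big|\le\eta:=Cne^{-d}.
\end{equation}
By Gauss quadrature, $\mu_a$ and $\hat\mu_a$ agree on polynomials in $x^2$ of degree less than $2D$. So we may assume that $\psi=0$ on $[2y,\infty)$. By interlacing, each of these two measures has fewer than $\ell$ atoms above $s$. Let $R(x)=\prod_\zeta(1-x^2/\zeta^2)$, where $\zeta$ runs over their atoms above $4y$. Let $R_1$ be the Taylor polynomial of $1/R$ of degree $3\ell$ in $x^2$. The Taylor coefficients are nonnegative, so $0\le RR_1\le1$ on $[0,4y]$. On $[0,2y]$,
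\[
1-R(x)R_1(x)\le2^{-3\ell}/R(\sqrt2\,x)\le2^{-\ell}.
\]
Let $P$ approximate $\psi$ on $[-4y,4y]$ as in \eqref{jackson}. Then $PRR_1$ has degree less than $2D$ and is within $Ce^{-d}$ of $\psi$ at every atom of $\mu_a$ and $\hat\mu_a$. Averaging over $a$ proves \eqref{transfer}.

Now let $\chi(x)=1-\Psi(2|x|/w-1)$, which equals $1$ on $[0,w/2]$ and $0$ on $[w,\infty)$. Put
\[
\rho=(1-\chi)\mu,\qquad\nu_0=\chi\mu,\qquad\nu_1=\chi\hat\mu.
\]
We compare both $\hat\mu$ and $\mu=\rho+\nu_0$ with $\rho+\nu_1$.

For $x\ge w/4$, apply \eqref{transfer} to $z\mapsto(1-\chi(z))\Psi\big((|z|-x)/(\epsilon x)\big)$, with $y=\max(x,s)$. This gives
\[
\rho\big((1+\epsilon)x,\infty\big)\le\big((1-\chi)\hat\mu\big)(x,\infty)+\eta,
\]
and the same inequality with the two measures exchanged. Both inequalities extend to $x<w/4$, since neither measure has mass in $[0,w/2]$. All the measures are supported in $[0,\sigma_1]$, so the term $\eta$ changes each $S_j$ by only $O(\eta\sigma_1)$. As in \eqref{count}, $F(\hat\mu)$ and $F(\rho+\nu_1)$ agree within a factor $1+O(\epsilon)$.

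For the other comparison we use the hypothesis $Q(F,\beta)\le q$. Let $N$ be the integer part of $1-3\epsilon$ times the mass of $\nu_0$. For $i\in\{0,1\}$, form a Haar rotated matrix $Y_i$ from three blocks:
\begin{itemize}
\item a fixed block with exactly $\lceil(1-3\epsilon)\rho(x,\infty)\rceil$ singular values above each $x>0$;
\item the block $wW$;
\item a diagonal block of $N$ independent samples from $\nu_i$, normalized to a probability measure.
\end{itemize}
The total size is at most $(1-3\epsilon)(1+\epsilon)n+k\le n$, and we pad the fixed block with zeros.

With probability $0.99$, for all $x>0$ the number of singular values of $Y_i$ above $x$ is within a factor $1+O(\epsilon)$ of $(\rho+\nu_i)(x,\infty)$. To see this, assume $\|wW\|_2\le s$. For $x\ge s$ only the fixed block contributes, and its count lies between $1-4\epsilon$ and $1$ times the integer $\#\{l:\sigma_l>x\}$. For $x<s$ we have $\rho(x,\infty)\ge(1-\epsilon)\ell$. This absorbs the rounding, the block $wW$ and, by Bernstein's inequality, the sampling error. Hence $F(Y_i)$ is within a factor $1+O(\epsilon)$ of $F(\rho+\nu_i)$.

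If $\phi$ is as in Lemma~\ref{hybrid}, then $\chi(z)\phi(z/w)$ is smooth at scale $w$ by Cauchy's estimates. Apply \eqref{transfer} to this function and to $\chi$, with $y=s$. If $N\ge1$, it follows that the normalized and rescaled $\nu_i$ satisfy the hypothesis of Lemma~\ref{hybrid} with $O(\eta)$. If $N=0$, then $Y_0$ and $Y_1$ have the same law. In either case, $q$ products cannot distinguish $Y_0$ from $Y_1$ with advantage $0.01$. But an estimator for $F$ would distinguish them with advantage $0.3$ if $F(\rho+\nu_0)$ and $F(\rho+\nu_1)$ differed by more than a factor $(1+\beta)(1+C\epsilon)$. This completes the proof.
\end{proof}

For specific norms we can identify the complexity, including its dependence on $\epsilon$.

\begin{thm}\label{rates}
(a) For $1\le j\le n$ and $1/j\le\epsilon\le1$, we have $Q(S_j,\epsilon)=\tilde\Theta(\sqrt{j/\epsilon})$. In particular, for $0<\epsilon\le 1$,
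\[
Q(\|\cdot\|_*,\epsilon)=\tilde\Theta\big(\min\{n,\sqrt{n/\epsilon}\}\big).
\]
Estimating $S_j$ within any fixed factor takes $\tilde\Omega(\sqrt j)$ products.

(b) Fix $p>0$ that is not an even integer. There is $\epsilon_p>0$ such that, for $\epsilon\le\epsilon_p$,
\[
Q\Big(\sum_i\sigma_i^p,\ \epsilon\Big)=\tilde\Omega\big(\min\{n,(n/\epsilon)^{1/(1+p)}\}\big),
\]
where the hidden factors depend on $p$.
\end{thm}

\begin{proof}
The upper bound in (a) is Lemma~\ref{upper} with $q=\lceil C\sqrt{j/\epsilon}\,\rceil$, or reading the matrix if $q>n$.

We next prove (b). Constants may now depend on $p$, and $n$ is large. Let $d=\lceil C\log n\rceil$ and $r=\lfloor p/2\rfloor+1$. Since $r>p/2$, we can choose $\theta=d^{-C}$ so that $(2d^2\theta)^r\le\theta^{p/2}/d$. Consider the finite difference
\[
\rho=\sum_{i=0}^r(-1)^{r-i}\binom ri\delta_{i\theta}
\]
in the variable $\lambda=x^2\in[0,1]$. The $r$-th derivative of $\lambda^{p/2}$ is positive, so $\int\lambda^{p/2}d\rho=c_p\theta^{p/2}$ with $c_p>0$. For a polynomial $P$ of degree at most $d$, Markov's inequality gives $|\int P\,d\rho|\le(2d^2\theta)^r\max_{[0,1]}|P|$. By Hahn--Banach, some signed measure $\rho'$ on $[0,1]$ of total variation at most $\theta^{p/2}/d$ agrees with $\rho$ on these polynomials.

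The measures $\rho_-+\rho'_+$ and $\rho_++\rho'_-$ have the same mass, which lies in $[1,2^r]$. Normalize them, and let $\nu_0$ and $\nu_1$ be the corresponding laws of $x$. Their even moments agree up to order $2d$, so the hypothesis of Lemma~\ref{hybrid} holds with $\eta=4^{-d}$. Moreover,
\begin{equation}\label{gap}
\int x^p\,d(\nu_1-\nu_0)\ge c\theta^{p/2},\qquad\int x^p\,d\nu_0\le C\theta^{p/2}.
\end{equation}

Let $F=\sum_i\sigma_i^p$. The median of $O(\log n)$ runs of an optimal estimator uses $q=O((1+Q(F,\epsilon))\log n)$ products and fails with probability $n^{-C}$. Let $k=\lceil C_1d^2q\rceil$. If $k>n/2$ we are done. Otherwise take $Y_0,Y_1$ from Lemma~\ref{hybrid}, with $N=\lfloor n/2\rfloor$ and $B=0$. Truncate the estimate to $[0,n^{p+2}]$, which contains $F(Y_i)$ except with probability $e^{-k/2}$. By Lemma~\ref{hybrid}, its expectations under $Y_0$ and $Y_1$ differ by at most $1$. Therefore
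\[
\E F(Y_1)\le(1+\epsilon)\E F(Y_0)+3.
\]
The block $W$ contributes the same amount, at most $Ck^{1+p}$, to both expectations. So \eqref{gap} gives
\[
cn\theta^{p/2}\le C\epsilon\,(n\theta^{p/2}+k^{1+p})+3.
\]
For small $\epsilon$ this forces $k^{1+p}\ge cn\theta^{p/2}/\epsilon$, which proves (b).

For $p=1$ we have $\rho_-=\delta_0$, so $\int x\,d\nu_0\le\theta^{1/2}/d$. The argument then works for $\epsilon$ up to any fixed constant. The lower bounds in (a) follow by restricting to matrices supported on a $j\times j$ block.
\end{proof}

Finally, we return to the threshold. We assume that for some $L\ge1$,
\begin{equation}\label{growth}
g(\lambda x)\le\lambda^Lg(x)\qquad(\lambda\ge1,\ x\ge0).
\end{equation}
This covers all convex powers. It also covers $f(x)=e^x$ on inputs with $\sigma_1\le\tau e^L$, because then $\|X^*\|_*\le L$ and $g$ may be replaced with $e^{\min(x,L)}$.

\begin{thm}\label{threshold}
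Let $f$ be convex, increasing and differentiable, and assume \eqref{growth}.

(a) Fix $\tau>0$ and $\epsilon\le1/(10L)$. If $Q(t_*,\epsilon)\le q$, then the threshold of the list returned by Algorithm~\ref{slq} is within a factor $1+O(L\epsilon)$ of $t_*$, with probability at least $1-1/n$.

(b) Suppose that $f''(R)>0$ at some $R>0$. There is $\epsilon_f>0$ such that, for $1/n\le\epsilon\le\epsilon_f$,
\[
\sup_{\tau>0}Q(t_*,\epsilon)=\tilde\Theta\big(\sqrt{n/\epsilon}\big),
\]
with constants depending on $f$.

(c) For $f(x)=x^2/2$, fixed $\epsilon$ and $1/n\le\tau\le1$, we have $Q(t_*,\epsilon)=\tilde\Theta(\tau^{-1/2})$.
\end{thm}

\begin{proof}
We first show that $t_*^{1/L}$ is stable. Suppose that $S_j(Y)\le\lambda S_j(Y')$ for all $j$, and put $t=\lambda^Lt_*(Y')$. Then
\[
\varphi_Y(t)\le\lambda\varphi_{Y'}(t/\lambda)\le\lambda\varphi_{Y'}(t_*(Y')).
\]
By \eqref{growth}, $\tau g(\varphi_Y(t))\le t$, and hence $t_*(Y)\le t$. Part (a) now follows from Theorem~\ref{universal}.

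For the upper bound in (b), Lemma~\ref{upper} gives all $S_j$ within a factor $1+c\epsilon/L$ from $\tilde O(\sqrt{Ln/\epsilon})$ products. The least nondecreasing concave majorant of the estimates, with $\hat S_0=0$, is as accurate and defines a list of singular values. By stability, its threshold is within a factor $1+O(c\epsilon)$ of $t_*$.

For the lower bound, let $t_0=\epsilon R/n$ and $\tau=t_0/g(R)$. If $\|Y\|_*\le R$, then $t_*\le t_0$. If $\|Y\|_*\ge(1+C_f\epsilon)R$, then
\[
\varphi_Y((1+2\epsilon)t_0)\ge\|Y\|_*-2nt_0\ge(1+(C_f-2)\epsilon)R.
\]
Since $g'(R)>0$, this gives $t_*>(1+2\epsilon)t_0$ for large $C_f$ and small $\epsilon$. An estimator for $t_*$ separates the two cases. One product with a Gaussian vector locates $\|Y\|_*$ within a factor $n^{O(1)}$. Bisection on the scale of $Y$ then finds it within a factor $1+O(C_f\epsilon)$ in $\tilde O(1)$ calls to the estimator. So Theorem~\ref{rates}(a) applies.

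In (c), $t_*=\max_jS_j/(j+1/\tau)$. For $j=\lceil1/\tau\rceil$, it lies between $S_j/(2j)$ and $S_j/j$, so the lower bound follows from Theorem~\ref{rates}(a). Substituting the estimates of Lemma~\ref{upper} into the maximum gives an error of at most $(t_*+\sigma_q)/q$. Since $\sigma_q\le S_q/q\le t_*(1+1/(\tau q))$, it suffices to take $q=O(1/\epsilon+(\tau\epsilon)^{-1/2})$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Bai et~al.(1996)]{bai} Bai, Z., Fahey, M., and Golub, G. (1996). Some large-scale matrix computation problems. \emph{J. Comput. Appl. Math.}, 74.
\bibitem[Beck and Teboulle(2009)]{beck} Beck, A. and Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2.
\bibitem[Bhattacharjee et~al.(2025)]{bhatt} Bhattacharjee, R., Jayaram, R., Musco, C., Musco, C., and Ray, A. (2025). Improved spectral density estimation via explicit and implicit deflation. In \emph{SODA}.
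\bibitem[Boyd et~al.(2011)]{boyd} Boyd, S., Parikh, N., Chu, E., Peleato, B., and Eckstein, J. (2011). Distributed optimization and statistical learning via the alternating direction method of multipliers. \emph{Found. Trends Mach. Learn.}, 3.
\bibitem[Braverman et~al.(2020)]{braverman} Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. (2020). The gradient complexity of linear regression. In \emph{COLT}.
\bibitem[Cai et~al.(2010)]{cai} Cai, J.-F., Cand\`es, E.~J., and Shen, Z. (2010). A singular value thresholding algorithm for matrix completion. \emph{SIAM J. Optim.}, 20.
\bibitem[Cai and Low(2011)]{cailow} Cai, T.~T. and Low, M.~G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39.
\bibitem[Cavazza et~al.(2018)]{cavazza} Cavazza, J., Morerio, P., Haeffele, B., Lane, C., Murino, V., and Vidal, R. (2018). Dropout as a low-rank regularizer for matrix factorization. In \emph{AISTATS}.
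\bibitem[Chewi et~al.(2023)]{chewi} Chewi, S., de~Dios~Pont, J., Li, J., Lu, C., and Narayanan, S. (2023). Query lower bounds for log-concave sampling. In \emph{FOCS}.
\bibitem[Derezi\'nski et~al.(2026)]{dem} Derezi\'nski, M., Epperly, E.~N., and Meyer, R.~A. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
\bibitem[Derezi\'nski and Sidford(2025)]{ds} Derezi\'nski, M. and Sidford, A. (2025). Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724.
\bibitem[Hallman and Troester(2022)]{hallman} Hallman, E. and Troester, D. (2022). A multilevel approach to stochastic trace estimation. \emph{Linear Algebra Appl.}, 638.
\bibitem[Meyer et~al.(2021)]{meyer} Meyer, R.~A., Musco, C., Musco, C., and Woodruff, D.~P. (2021). Hutch++: Optimal stochastic trace estimation. In \emph{SOSA}.
\bibitem[Musco et~al.(2026)]{musco26} Musco, C., Musco, C., Shah, R., Urschel, J., and West, N. (2026). Spectral density estimation for normal matrices. arXiv:2605.31430.
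\bibitem[Musco et~al.(2018)]{musco18} Musco, C., Netrapalli, P., Sidford, A., Ubaru, S., and Woodruff, D.~P. (2018). Spectrum approximation beyond fast matrix multiplication: Algorithms and hardness. In \emph{ITCS}.
\bibitem[Ricard and Xu(2016)]{ricard} Ricard, \'E. and Xu, Q. (2016). A noncommutative martingale convexity inequality. \emph{Ann. Probab.}, 44.
\bibitem[Ubaru et~al.(2017)]{ubaru} Ubaru, S., Chen, J., and Saad, Y. (2017). Fast estimation of $\mathrm{tr}(f(A))$ via stochastic Lanczos quadrature. \emph{SIAM J. Matrix Anal. Appl.}, 38.
\bibitem[Valiant(2011)]{valiant} Valiant, P. (2011). Testing symmetric properties of distributions. \emph{SIAM J. Comput.}, 40.
\bibitem[Yang(2026)]{yang} Yang, L.~F. (2026). Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247.
\bibitem[Zhang et~al.(2014)]{zhang} Zhang, X., Zhou, Z., Wang, D., and Ma, Y. (2014). Hybrid singular value thresholding for tensor completion. In \emph{AAAI}.
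\bibitem[Zhou and Ma(2020)]{zhouma} Zhou, Z. and Ma, Y. (2020). Comments on efficient singular value thresholding computation. arXiv:2011.06710.
\end{thebibliography}

\end{document}
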